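# A short proof of the localization of sequential D-optimal designs on the Schauder basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Gadat showed that, for regression on finitely many Schauder functions, the D-optimal point to add to a design is a peak of one of the functions or an endpoint of its support. We prove this in a few lines by writing the criterion as a sum of squared minors. One argument covers regular, singular and penalized information matrices. The consistency of the sequential design, with its rate, then follows from the pigeonhole principle and a Gaussian tail bound.

*Key words:* Sequential Optimal Design, Schauder Basis, Cauchy–Binet Formula
*MSC:* 62K05, 62L05

## 1. Introduction

This paper gives a simple proof of the localization theorem of Cohen and Gadat [1, Theorem 1]. An unknown signal is expanded on finitely many triangle functions and has been measured at some points, and one asks where to measure it next. For the D-criterion, the theorem reduces this search to an explicit finite set of dyadic points. This property underlies the algorithm of [1] and of its journal version [2]. Our numbering and comparisons refer to [1], as we have not had access to the full text of [2].

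The proof in [1] shows that the determinant of the information matrix is convex between consecutive points of this set. It uses rank-one inversion formulas, two lemmas on traces and cofactors, two differentiations of the determinant, and a limiting argument for singular matrices.

Convexity in one coordinate is also familiar for factorial experiments. It explains why a model that is affine in each factor has an exact D-optimal design on the vertices of the cube: see Box and Draper [3], Mitchell [4], and Stallrich, Allen-Moyer and Jones [5, Theorem 1]. The usual argument reads the convexity from a determinant update formula. It can be adapted to triangle functions and is the shortest earlier route that we know. However, it starts from an inverse information matrix, so singular designs need a separate step.

We keep the idea of convexity and obtain it without any inverse, derivative or limit. The Cauchy–Binet formula, a classical tool of design theory (see [6]), shows that the criterion is, up to an additive constant, the squared distance from the origin to a point moving along a polygonal line. Such a distance is largest at a vertex. The argument includes the penalized criterion of [1, Theorem 2]. It also decides when *every* optimal point is localized, which convexity alone does not.

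We then deduce the consistency theorem [1, Theorem 4]. For a fixed basis, the sequential rule is the algorithm of Wynn [7]. The proof in [1] combines an induction on determinants, following Pronzato [8], with a theorem of Lai and Wei [9]. We count repeated points instead. The idea of exploiting repetitions is due to earlier work: see Pronzato [10] for finite design spaces, and Freise, Gaffke and Schwabe [11, Lemma 2.3].

Section 2 fixes the notation, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix and use no result of [1].

## 2. Model

### 2.1. Basis expansion

Let $E=[0,1]$. For integers $j\ge 0$ and $0\le k<2^j$, the triangle functions are defined on $\mathbb R$ by

$$\Lambda_{0,0}(t)=\max\left(0,\tfrac12-\left|t-\tfrac12\right|\right),\qquad \Lambda_{j,k}(t)=2^{j/2}\Lambda_{0,0}(2^jt-k).$$

They are continuous and vanish outside $]0,1[$. Fix an arbitrary set $I$ of $p\ge1$ indices $(j,k)$, and let $\Lambda_I(t)\in\mathbb R^p$ be the column vector $(\Lambda_{j,k}(t))_{(j,k)\in I}$. The *knots* are the peaks of these functions and the endpoints of their supports:

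$$\mathcal E=\bigcup_{(j,k)\in I}\left\{\frac{k}{2^j},\ \frac{k+1/2}{2^j},\ \frac{k+1}{2^j}\right\}\subset E .$$

A *cell* is a connected component of $\mathbb R\setminus\mathcal E$. It is an open interval with at least one endpoint in $\mathcal E$. On a cell, each coordinate of $\Lambda_I$ is either identically zero or affine with nonzero slope. Hence:

**(P)** *On every cell $\Lambda_I$ is affine, and if it is constant there, then it is zero there.*

### 2.2. The sequential criterion

A design is a finite list $\mathbf x=(\xi_1,\dots,\xi_l)$ of points of $E$, with repetitions allowed, and $\mathbf x\cup\xi$ is this list with $\xi$ appended. The information matrix is

$$M_{\mathbf x}=\sum_{i=1}^l\Lambda_I(\xi_i)\,{}^t\Lambda_I(\xi_i).$$

Given a penalty $\rho\ge0$, the next point is chosen to maximize

$$F(\xi)=\det\left(M_{\mathbf x\cup\xi}+\rho\,\mathrm{Id}\right).$$

The D-criterion is the case $\rho=0$. Since $F(\xi)=F(0)$ for $\xi\notin E$, a maximizer over $E$ is also a maximizer over $\mathbb R$.

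## 3. Optimization step

### 3.1. Localization of the optimal point

**Theorem 1.** *Let $\mathbf x$ be any design, $I$ any finite nonempty set of indices, and $\rho\ge0$.*

*(i) The maximum of $F$ over $E$ is attained in $\mathcal E$. Any maximizer outside $\mathcal E$ lies in a cell on which $F$ is constant.*

*(ii) If $M_{\mathbf x}+\rho\,\mathrm{Id}$ is invertible, then*

$$\arg\min_{\xi\in E}\det\left(M_{\mathbf x\cup\xi}+\rho\,\mathrm{Id}\right)^{-1}=\arg\max_{\xi\in E}F(\xi)\subset\mathcal E .$$

The case $\rho=0$ is Theorem 1 of [1]. The case $\rho>0$, where invertibility is automatic, is Theorem 2 of [1].

The hypothesis of (ii) says exactly that the inverse appearing in those theorems exists for every $\xi\in E$. Indeed, $M_{\mathbf x\cup0}=M_{\mathbf x}$, and adding a point preserves positive definiteness.

Singular designs with $l+1\ge p$ are also considered in the appendix of [1]. The limiting argument given there yields $F\le\max_{\mathcal E}F$, which is contained in (i). For these designs the inclusion of (ii) can be false, so the distinction between (i) and (ii) is necessary.

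**Proposition 1.** *Let $I=\{(0,0),(1,0),(3,2)\}$, $\mathbf x=(9/32,\,11/32)$ and $\rho=0$. The maximum of $F$ is positive and is attained at every point of the cell $]3/8,1/2[$.*

### 3.2. Convergence for a fixed basis

Suppose that we observe $f_i={}^t\Lambda_I(\xi_i)\,\alpha+\epsilon_i$, where $\alpha\in\mathbb R^p$ is unknown. Each $\epsilon_i$ has law $\mathcal N(0,\sigma^2)$ and is independent of $(\xi_1,\dots,\xi_i,\epsilon_1,\dots,\epsilon_{i-1})$. Write $\mathbf x_n=(\xi_1,\dots,\xi_n)$ and $M_n=M_{\mathbf x_n}$.

We start from a fixed design $\mathbf x_l$ with $M_l$ invertible, so that the least squares estimator exists. For $n\ge l$, set

$$\xi_{n+1}\in\arg\max_{\xi\in E}\det M_{\mathbf x_n\cup\xi},\qquad \hat\alpha_n=M_n^{-1}\sum_{i=1}^n\Lambda_I(\xi_i)f_i .$$

Ties may be broken by any measurable rule depending on the past. The next statement is Theorem 4 of [1].

**Theorem 2.** *There is a deterministic constant $C$ such that, almost surely, for all sufficiently large $n$,*

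$$\|\hat\alpha_n-\alpha\|_\infty\le C\sqrt{\frac{\log n}{n}} .$$

*In particular, $\hat\alpha_n\to\alpha$ almost surely.*

## 4. Conclusion

Localization rests on two facts: a minor is linear in each column, and the regression vector satisfies (P). The dyadic structure of the basis plays no further role. Once the new points are confined to a finite set, some of them must be repeated, and this gives the rate of convergence.

The argument is specific to the determinant. It does not address the trace criterion, whose localization is stated in [1] conditionally on two conjectures.

## 5. Appendix

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. We use the Cauchy–Binet formula in the following form: *if a real matrix $Y$ has $p$ rows and at least $p$ columns, then $\det(Y\,{}^tY)$ is the sum of the squares of the $p\times p$ minors of $Y$.*

**Proof of Theorem 1.** Let $X$ be the matrix with columns $\Lambda_I(\xi_1),\dots,\Lambda_I(\xi_l),\sqrt\rho\,e_1,\dots,\sqrt\rho\,e_p$, where $(e_i)$ is the standard basis of $\mathbb R^p$. Then $X\,{}^tX=M_{\mathbf x}+\rho\,\mathrm{Id}$. Define a linear map $L$ on $\mathbb R^p$ by

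$$Lv=\big(\det[\,S\ \ v\,]\big)_S,$$

where $S$ runs over the choices of $p-1$ columns of $X$. Apply Cauchy–Binet to $Y=[\,X\ \ \Lambda_I(\xi)\,]$ and separate the minors that contain the last column:

$$F(\xi)=\det(X\,{}^tX)+\|L\Lambda_I(\xi)\|^2. \tag{1}$$

The continuous function $F$ has a maximizer in $E$. Suppose that some maximizer $\xi^*$ lies in a cell $J$. By (P), we can write $L\Lambda_I(\xi)=a+\xi b$ on $J$. The polynomial $\|a+\xi b\|^2$ has a maximum on an open interval only if $b=0$. So $L\Lambda_I$ and $F$ are constant on $J$, and $F$ takes the same value at an endpoint of $J$, which is a knot. This proves (i).

If $X\,{}^tX$ is invertible, the columns of $X$ span $\mathbb R^p$. Any $v\neq0$ can then be completed to a basis by $p-1$ of them, so $L$ is injective. Hence $\Lambda_I$ is constant on $J$, and $\Lambda_I(\xi^*)=0$ by (P). By (1), $F$ is strictly larger at any point where $\Lambda_I\ne0$, such as a peak. This contradicts the choice of $\xi^*$ and proves (ii). $\square$

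**Remark 1.** The proof also gives the extension to $[0,1]^d$ indicated in [1, Remark 6]. Take a finite family of products $\prod_{r=1}^d\Lambda_{j_r,k_r}(t_r)$, and let $\mathcal E_r$ be the set of knots of the $r$-th factors. Identity (1) is unchanged, and (P) holds in each variable when the others are fixed. Moving one coordinate at a time therefore produces a maximizer in $\mathcal E_1\times\dots\times\mathcal E_d$. In the invertible case, the regression vector would vanish at any maximizer outside this grid, so there is no such maximizer.

**Proof of Proposition 1.** Put $h_{j,k}=2^{-3j/2}\Lambda_{j,k}$, so that the nonzero slopes are $\pm1$. This rescaling multiplies $F$ by a positive constant. At the two design points, $(h_{0,0},h_{1,0},h_{3,2})$ equals $(9,7,1)/32$ and $(11,5,1)/32$. The design matrix of $\mathbf x\cup\xi$ is square, and

$$(9,7,1)\times(11,5,1)=2\,(1,1,-16).$$

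Thus $F$ is a positive multiple of $g^2$, where $g=h_{0,0}+h_{1,0}-16\,h_{3,2}$. The function $g$ is affine between consecutive knots, and its values at the knots are:

| $t$ | $0$ | $1/4$ | $5/16$ | $3/8$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $g(t)$ | $0$ | $1/2$ | $-1/2$ | $1/2$ | $1/2$ | $0$ |

Therefore $g^2\le1/4$ on $E$, with equality throughout $[3/8,1/2]$. $\square$

**Proof of Theorem 2.** For $n\ge l$, let

$$d_n=\max_{t\in E}\ {}^t\Lambda_I(t)M_n^{-1}\Lambda_I(t).$$

This sequence is nonincreasing, because $M_{n+1}-M_n$ is positive semidefinite. For a matrix $R$ of rank at most one, $\det(\mathrm{Id}+R)=1+\mathrm{Tr}\,R$. Hence $\det(M_n+v\,{}^tv)=(1+{}^tvM_n^{-1}v)\det M_n$, and the maximum defining $d_n$ is attained at $\xi_{n+1}$.

Let $K=|\mathcal E|$ and let $m\ge1$ be an integer. By Theorem 1, the $mK+1$ points $\xi_{l+1},\dots,\xi_{l+mK+1}$ are knots, so some knot occurs at least $m+1$ times among them. There is therefore an index $r$, with $l\le r\le l+mK$, such that $\xi_{r+1}$ already occurs at least $m$ times in $\mathbf x_r$. With $v=\Lambda_I(\xi_{r+1})$ and $u=M_r^{-1}v$, we get

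$$d_r={}^tu\,v={}^tu\,M_r\,u\ \ge\ m\,({}^tu\,v)^2=m\,d_r^2 .$$

So $d_r\le 1/m$, and by monotonicity

$$d_n\le\frac1m\qquad\text{for all } n\ge l+mK. \tag{2}$$

Moreover,

$$\lambda_{\min}(M_l)\,\|M_n^{-1}\|\le\mathrm{Tr}\left(M_lM_n^{-1}\right)=\sum_{i=1}^l{}^t\Lambda_I(\xi_i)M_n^{-1}\Lambda_I(\xi_i)\le l\,d_n .$$

Taking $m=\lfloor (n-l)/K\rfloor$ in (2), we obtain a deterministic constant $c$ such that $\|M_n^{-1}\|\le c/n$ for all $n\ge l+K$.

Now $\hat\alpha_n-\alpha=M_n^{-1}W_n$, where $W_n=\sum_{i\le n}\Lambda_I(\xi_i)\epsilon_i$. Let $B=\max_{t\in E}\|\Lambda_I(t)\|_\infty$, and let $w_n$ be any coordinate of $W_n$. Conditioning successively on the past gives $\mathbb E\,e^{\theta w_n}\le e^{nB^2\sigma^2\theta^2/2}$ for all real $\theta$. The exponential Markov inequality then yields

$$\mathbb P\left(|w_n|>2B\sigma\sqrt{n\log n}\right)\le\frac{2}{n^2}.$$

By the Borel–Cantelli lemma, almost surely $\|W_n\|\le2B\sigma\sqrt{p\,n\log n}$ for all sufficiently large $n$. The theorem follows with $C=2cB\sigma\sqrt p$. $\square$

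## References

[1] Cohen S. and Gadat S. Adaptive sequential design for regression on Schauder Basis. Preprint, HAL hal-00358727.

[2] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22(3), 753–772.

[3] Box M. J. and Draper N. R. (1971). Factorial designs, the $|X'X|$ criterion, and some related matters. *Technometrics*, 13, 731–742.

[4] Mitchell T. J. (1974). Computer construction of "D-optimal" first-order designs. *Technometrics*, 16, 211–220.

[5] Stallrich J., Allen-Moyer K. and Jones B. (2022). D- and A-optimal screening designs. arXiv:2210.13943.

[6] Fedorov V. V. (1972). *Theory of Optimal Experiments*. Academic Press, New York.

[7] Wynn H. P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41(5), 1655–1664.

[8] Pronzato L. (2000). Adaptive optimization and D-optimum experimental design. *The Annals of Statistics*, 28(6), 1743–1761.

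[9] Lai T. L. and Wei C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1), 154–166.

[10] Pronzato L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika*, 71, 219–238.

[11] Freise F., Gaffke N. and Schwabe R. (2019). The adaptive Wynn-algorithm in generalized linear models with univariate response. arXiv:1907.02708.
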